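\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Weighted Mean Attains the Exact Minimax Error with Linear Speedup under Label Poisoning and Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a fraction $\delta$ of $W$ workers hold poisoned labels, and that the regular and poisoned local gradients lie within $\xi$ and $A$ of the global gradient. Peng, Li, Vlaski and Ling showed that averaging has a non-vanishing learning error of at most $15\delta^2A^2$, against a lower bound of $\delta^2\min\{A,\xi\}^2/8$. We determine the minimax error exactly. For $\delta\le1/3$ it equals $\delta^2\min\{A,\xi/(1-2\delta)\}^2$, unless the initial model is already better. The second branch is attained by a new weighted mean, which also withstands Byzantine attacks for every $\delta<1/2$. After $T$ rounds with noise variance $\sigma^2$, its leading stochastic term has order $\sigma/\sqrt{WT}$, as if there were no attack. The best previous Byzantine-robust rate under bounded variance was $\sigma\sqrt{(\delta+1/W)/T}$. For $\delta$ bounded away from $1/2$, our Byzantine bound is optimal in every term among all first-order algorithms, with no logarithmic loss. It also disproves a conjecture of Farhadkhani, Guerraoui, Gupta and Pinot on Polyak--\L{}ojasiewicz costs.
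\end{abstract}

\section{Introduction}

In distributed learning, a server trains a model from stochastic gradients that $W$ workers compute on their own data. Averaging these gradients divides the variance by $W$, a gain known as linear speedup. Some workers, however, may be corrupted. Under Byzantine attacks they send arbitrary vectors. Under the milder label poisoning attacks they run the protocol faithfully on mislabeled data. When the data are heterogeneous, either attack leaves an error that no amount of training removes.

\citet{peng} studied this error under label poisoning. Let $\delta$ be the fraction of poisoned workers, $\xi$ the heterogeneity, and $A$ the disturbance of a poisoned gradient. They bound the non-vanishing error by $15\delta^2A^2$ for the mean aggregator and by $15\rho^2\xi^2$ for a $\rho$-robust aggregator, and they prove the lower bound $\delta^2\min\{A,\xi\}^2/8$. Thus the mean is order-optimal when $A=O(\xi)$.

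Two questions remain. First, the bounds for the mean are a factor of at least $120$ apart, so they do not say when the mean is actually the best choice. Second, when $A$ is large and the mean must be abandoned, the known guarantees lose the linear speedup: for fixed $\delta$, their stochastic terms do not tend to zero as $W$ grows. Is this loss necessary? Our contributions answer both questions.

\textbf{C1)} We find the minimax non-vanishing error under label poisoning, with its exact constant, for all $A$, $\xi$ and $\delta\le1/3$. The mean is optimal precisely up to the threshold $A=\xi/(1-2\delta)$. For larger $\delta$ we determine the error within a factor of $2$ if $\delta<1/2$, and of $4$ otherwise.

\textbf{C2)} We construct an aggregator that attains the error $\delta^2\xi^2/(1-2\delta)^2$ and keeps the linear speedup, even under Byzantine attacks. The attack enters the vanishing error only through a term $\delta\sigma^2/T$ and a factor $(1-2\delta)^{-2}$. The noise needs only a finite variance.

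\textbf{C3)} Under the mean-square heterogeneity bound $\zeta^2$ common in Byzantine-robust optimization, the same construction gives the exact error $\delta\zeta^2/(1-2\delta)$ for all $\delta<1/2$. Its rate improves on \citet{shi} and refutes a conjecture of \citet{farhadkhani}.

\section{Related Works}

The closest work on label poisoning is \citet{peng}, whose assumptions we adopt. Its sequel \citep{peng26} treats decentralized networks with exact gradients, and its bounds are tight in order.

For Byzantine attacks on heterogeneous data, \citet{bucketing} and \citet{allouah} combine momentum with robust aggregation. With smoothness $L$, initial gap $F$ and noise variance $\sigma^2$, they reach an error $O(\delta\zeta^2+\epsilon^2)$ in a number of rounds with leading term $(\delta+1/W)LF\sigma^2/\epsilon^4$. \citet{shi} improve the lower-order terms and prove a matching lower bound. That lower bound, like those of \citet{ruan}, concerns methods that see the messages only through a worst-case robust aggregator. We show that it does not extend to general algorithms. The ratio $\delta/(1-2\delta)$ is known as a lower limit on robustness coefficients \citep{allouah,peng,bareilles}. We know of no earlier method that attains the corresponding learning error exactly in arbitrary dimension.

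Tracking workers over time goes back to \citet{alistarh} and \citet{allenzhu}. The latter obtain the factor $\delta^2+1/W$, up to logarithms, for homogeneous data and almost surely bounded noise. \citet{kane} study online robust mean estimation with a fixed set of corrupted sources. They show that the damage need not add up over rounds, and their efficient filter loses a factor logarithmic in the number of rounds. Our aggregator exploits the same phenomenon by a different method.

We borrow several tools. Relaxing the unknown set of inliers to a pseudo-expectation comes from sum-of-squares robust estimation \citep{hopkins,kothari}. Aiming at the center of all candidate means appears in \citet{cambus}. Log-determinant regularization of pseudo-moments is used by \citet{christiano}, and implicit online updates by \citet{kulis}. The passage from gradient error to learning error is the usual analysis of inexact gradients \citep{ajalloeian,gaucher}. The main new step is Lemma~\ref{lem:spread}, a certificate that is both sharp and stable under noise.

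\section{Problem Formulation}

Among $W$ workers, a fixed but unknown set $\cR$ of $R$ workers is regular. Write $B=W-R\ge1$ and $\delta=B/W$. The goal is to solve
\begin{equation}
\min_{x\in\R^D}f(x)\triangleq\frac1R\sum_{w\in\cR}f_w(x).
\end{equation}
In each of $T$ rounds the server broadcasts a point. Every regular worker draws a fresh independent sample and returns a stochastic gradient of $f_w$ at that point. Uniform sampling from $J$ local samples, as in \citet{peng}, is a special case.

\begin{definition}[\textbf{Attacks}]
Under \emph{label poisoning attacks}, each worker $w\notin\cR$ follows the same protocol with a cost $\tilde f_w$ built from altered labels. Under \emph{Byzantine attacks}, its replies are arbitrary and may depend on all samples drawn so far.
\end{definition}

An \emph{algorithm} is any randomized rule that selects the broadcast points and an output $\hat x$ from the replies. It knows the sender of each reply and the parameters of the problem class, including $R$. It does not know $\cR$. Its \emph{learning error} is $\E\|\nabla f(\hat x)\|^2$. Our upper bounds use Algorithm~\ref{alg}, whose learning error is the time average $\frac1K\sum_{k<K}\E\|\nabla f(x^k)\|^2$.

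\begin{algorithm}[h]
\caption{}\label{alg}
\textbf{Input:} initial model $x^0$; step size $\gamma$; batch size $m$; number of iterations $K$, with $mK\le T$.
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
\State Broadcast $x^k$ for $m$ rounds, and let $y_w^k$ be the average of the $m$ replies of worker $w$.
\State Aggregate $y_1^k,\dots,y_W^k$ into $z^k$, and set $x^{k+1}=x^k-\gamma z^k$.
\EndFor
\State Output $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The first five assumptions are those of \citet{peng}. Throughout, $F,L,\sigma>0$.

\begin{assumption}[\textbf{Lower boundedness}]\label{a1}
$f(x^0)-f^*\le F$, where $f^*=\inf f$.
\end{assumption}
\begin{assumption}[\textbf{Smoothness}]\label{a2}
$\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded heterogeneity}]\label{a3}
$\|\nabla f_w(x)-\nabla f(x)\|\le\xi$ for all $x$ and $w\in\cR$.
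\end{assumption}
\begin{assumption}[\textbf{Bounded variance}]\label{a4}
Every worker that follows the protocol returns an unbiased estimate of its local gradient, with mean squared error at most $\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Bounded disturbances}]\label{a5}
$\|\nabla\tilde f_w(x)-\nabla f(x)\|\le A$ for all $x$ and $w\notin\cR$.
\end{assumption}

We also treat the usual alternative to Assumption~\ref{a3}.

\begin{assumption}[\textbf{Mean-square heterogeneity}]\label{a6}
$\frac1R\sum_{w\in\cR}\|\nabla f_w(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
\end{assumption}

The minimax error is the infimum over algorithms of the worst learning error over instances and attacks, in any dimension. We denote it by $\cE_T^{\rm LP}$ for label poisoning under Assumptions \ref{a1}--\ref{a5}. For Byzantine attacks we write $\cE_T^\xi$ under Assumptions \ref{a1}--\ref{a4}, and $\cE_T^\zeta$ when Assumption~\ref{a6} replaces Assumption~\ref{a3}. All three are non-increasing in $T$, and the subscript $\infty$ denotes their limits. Set
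\[
\Delta_T\triangleq\sqrt{\frac{LF\sigma^2}{WT}}+\frac{LF}T,
\qquad
\rho_\star\triangleq\frac{\delta}{1-2\delta}=\frac B{R-B}\quad(\delta<1/2).
\]
Here $\Delta_T$ is the optimal rate without attacks. Let $e_0\triangleq\rho_\star\xi$ under Assumption~\ref{a3}, and $e_0\triangleq\sqrt{\rho_\star}\,\zeta$ under Assumption~\ref{a6}.

\subsection{The Tracked Mean Aggregator}

Let $\delta<1/2$. The server keeps a belief about which workers are regular. At each iteration it looks for the belief that is most uncertain about the regular mean, with one penalty for contradicting the messages and another for moving away from the previous belief. It then outputs the expected regular mean under that belief.

\medskip\noindent\textbf{Beliefs.} Let $s\in\R^W$ be a variable standing for the indicator of $\cR$, and put $b_w=1-s_w$. A \emph{belief} is a linear functional $\pi$ on polynomials in $s$ of degree at most three such that
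\begin{equation}\label{eq:belief}
\pi[1]=1,\qquad \pi[s_w\ell^2]\ge0,\qquad\pi[b_w\ell^2]\ge0,\qquad\pi\Big[\Big(\sum_v s_v-R\Big)h\Big]=0
\end{equation}
for all $w$, all affine $\ell$ and all $h$ of degree at most two. We apply $\pi$ entrywise to vectors and matrices. Let $\Pi$ be the set of beliefs. It contains the \emph{true belief} $\pi^*$, which is evaluation at the indicator $s^*$ of $\cR$.

The \emph{state} of $\pi$ is $S(\pi)=(q,M)$, where $q=\pi[b]$ and $M=I+\pi[bb^\top]$. The initial state is $S^0=(0,I)$. States are compared by the Bregman divergence of $\|q\|^2-\log\det M$, namely
\[
\cD\big((q,M),(q',M')\big)=\|q-q'\|^2+\tr(M'^{-1}M)-\log\det(M'^{-1}M)-W.
\]
For $q\in[0,1]^W$, define
\[
\alpha_w(q)=\max\{2q_w-1,0\},\qquad\kappa_w(q)=\frac1{\max\{1-q_w,1/2\}},\qquad\Lambda(q)=\operatorname{diag}(\kappa(q)).
\]
The state $S^k=(q^k,M^k)$ at the start of iteration $k$ determines the matrix
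\[
Q_k=\alpha(q^k)\alpha(q^k)^\top+\Lambda(q^k)M^k\Lambda(q^k).
\]

\noindent\textbf{Parameters.} Put $\nu=4\sigma\sqrt{W/m}$ and
\begin{equation}\label{eq:param}
\varepsilon=\frac{\nu}{4(R-B)},\quad E_1=e_0+8\varepsilon,\quad E_2=\varepsilon\Big(7+40\sqrt{\frac BK}\Big),\quad\eta=\frac{E_2}{E_1+E_2},\quad\beta=\frac{800\varepsilon^2}\eta.
\end{equation}

\noindent\textbf{Tests.} A \emph{test} $(\Phi,g)$ consists of affine maps $\phi_1,\dots,\phi_W:\R^W\to\R^D$, which form the rows of a matrix $\Phi$, and a polynomial $g$ of degree at most two with $g(s)\ge\|\phi_w(s)\|^2$ for all $s$ and $w$. With $\bar y(s)=\frac1R\sum_ws_wy_w^k$, define
\[
G_k(\pi,\Phi)=\sum_w\pi\big[s_w\langle y_w^k-\bar y,\phi_w\rangle\big],
\qquad
H(\pi,\Phi)=\xi\sum_w\sqrt{\pi[s_w]\,\pi[s_w\|\phi_w\|^2]}.
\]
Under Assumption~\ref{a6} we use instead $H(\pi,\Phi)=\zeta\inf_\psi\big(R\sum_w\pi[s_w\|\phi_w-\psi\|^2]\big)^{1/2}$, where $\psi$ ranges over affine maps. Thus $G_k$ measures disagreement among the workers believed to be regular, and $H$ is the part that heterogeneity can explain. After an allowance for noise, the penalty is
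\begin{equation}\label{eq:pen}
P_k(\pi)=\sup_{(\Phi,g)}\Big\{\frac2{R-B}\Big(G_k(\pi,\Phi)-H(\pi,\Phi)-\nu\sqrt{\pi\big[\|Q_k^{-1/2}\Phi\|_{\rm F}^2\big]}\Big)-\frac\eta8\pi[g]\Big\}.
\end{equation}

\begin{definition}[\textbf{Tracked mean}]
Let $V_k(\pi)=\pi[\|\bar y\|^2]-\|\pi[\bar y]\|^2$. At iteration $k$ the tracked mean computes
\begin{equation}\label{eq:prog}
\pi_k\in\operatorname*{arg\,max}_{\pi\in\Pi}\ J_k(\pi),\qquad J_k(\pi)\triangleq V_k(\pi)-P_k(\pi)-\beta\,\cD(S(\pi),S^k).
\end{equation}
It sets $S^{k+1}=S(\pi_k)$ and outputs $z^k=\pi_k[\bar y]=\frac1R\sum_w(1-q_w^{k+1})\,y_w^k$.
\end{definition}

Appendix~\ref{app:basic} shows that the output is well defined and that \eqref{eq:prog} is a convex--concave problem of size polynomial in $W$ and $D$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\delta<1/2$. Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, together with Assumption \ref{a3} or \ref{a6}. Run Algorithm~\ref{alg} with the tracked mean, $\gamma=1/L$, $m=\min\{T,\lceil\sigma\sqrt{T/(WLF)}\rceil\}$ and $K=\lfloor T/m\rfloor$. Under any Byzantine attack, and hence under any label poisoning attack,
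\[
\sqrt{\E\|\nabla f(\hat x)\|^2}\le e_0+\frac{75}{1-2\delta}\sqrt{\Delta_T+\frac{\delta\sigma^2}T}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For the mean aggregator $z^k=\frac1W\sum_wy_w^k$, the standard analysis of biased gradients already gives the sharp constant. We record it for comparison.

\begin{theorem}\label{thm:mean}
Suppose that Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5} hold. Run Algorithm~\ref{alg} with the mean aggregator, $m=1$, $K=T$ and $\gamma=\min\{1/L,\sqrt{2FW/(L\sigma^2T)}\}$. Under label poisoning attacks with any $\delta<1$,
\[
\E\|\nabla f(\hat x)\|^2\le\delta^2A^2+3\Delta_T.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:mean}.\end{proof}

The next theorem collects the lower bounds. Part (a) sharpens Theorem~9 of \citet{peng}. Parts (b) and (c) adapt known results.

\begin{theorem}\label{thm:lower}
The following hold for every $T\ge1$.
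\begin{enumerate}
\item[(a)] If $\delta<1/2$, then
\[
\cE_T^{\rm LP}\ge e_\star^2\triangleq\min\{\delta^2A^2,\ \rho_\star^2\xi^2,\ \xi^2,\ 2LF\},
\]
and also $\cE_T^\xi\ge\min\{\rho_\star^2\xi^2,\xi^2,2LF\}$ and $\cE_T^\zeta\ge\min\{\rho_\star\zeta^2,2LF\}$. If $\delta\ge1/2$, then $\cE_T^{\rm LP}\ge\min\{A^2/4,2LF\}$.
\item[(b)] All three minimax errors are $\Omega(\min\{\Delta_T,LF\})$.
\item[(c)] Both $\cE_T^\xi$ and $\cE_T^\zeta$ are at least $\min\{\delta\sigma^2/(16T),LF/4\}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The cap $2LF$ is unavoidable, because $\|\nabla f(x^0)\|^2\le2LF$. Combining the three theorems gives the minimax errors.

\begin{corollary}\label{cor:minimax}
(a) If $\delta\le1/3$, or if $\delta<1/2$ and $\delta A\le\xi$, then
\[
\cE_\infty^{\rm LP}=\min\Big\{\delta^2A^2,\ \frac{\delta^2\xi^2}{(1-2\delta)^2},\ 2LF\Big\}.
\]
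For every $\delta<1/2$, we have $e_\star^2\le\cE_\infty^{\rm LP}\le2e_\star^2$ and $\cE_\infty^\zeta=\min\{\rho_\star\zeta^2,2LF\}$. For $\delta\ge1/2$, we have $\min\{A^2/4,2LF\}\le\cE_\infty^{\rm LP}\le\min\{\delta^2A^2,2LF\}$.

(b) Let $\delta\le\delta_0<1/2$. For all $T$, with constants depending only on $\delta_0$,
\[
\cE_T^\xi=\Theta\Big(\min\Big\{LF,\ \delta^2\xi^2+\sqrt{\frac{LF\sigma^2}{WT}}+\frac{LF+\delta\sigma^2}T\Big\}\Big).
\]
The same holds for $\cE_T^\zeta$ with $\delta\zeta^2$ in place of $\delta^2\xi^2$. If $A\le\xi$ or $T\ge\delta^2W\sigma^2/(LF)$, then
\[
\cE_T^{\rm LP}=\Theta\big(\min\{LF,\ \delta^2\min\{A,\xi\}^2+\Delta_T\}\big).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The mean really incurs the error $\delta^2A^2$: with $f_w(x)=Lx^2/2$ and $\tilde f_w(x)=Lx^2/2+Ax$, its iterates tend to $-\delta A/L$. Hence, for $\delta\le1/3$ and $2LF\ge\delta^2A^2$, \emph{the mean has the minimax non-vanishing error if and only if $A\le\xi/(1-2\delta)$}. Beyond this threshold the tracked mean is optimal and strictly better. Table~\ref{tab} compares the guarantees.

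\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Method & Non-vanishing error & Factor $\chi$\\
\midrule
Mean \citep{peng} & $15\delta^2A^2$ & $1/W+\delta^2$\\
FABA \citep{peng} & $60\delta^2\xi^2/(1-3\delta)^2$ & $1/W+\delta^2W$\\
Mean (Theorem~\ref{thm:mean}) & $\delta^2A^2$ & $1/W$\\
Tracked mean (Theorem~\ref{thm:main}) & $\delta^2\xi^2/(1-2\delta)^2$ & $1/W$\\
Lower bound (Theorem~\ref{thm:lower}) & $\delta^2\min\{A,\xi/(1-2\delta)\}^2$ & $1/W$\\
\midrule
\citet{allouah}, \citet{shi} & $O(\delta\zeta^2)$ & $1/W+\delta$\\
Tracked mean, and lower bound & $\delta\zeta^2/(1-2\delta)$ & $1/W$\\
\bottomrule
\end{tabular}
\caption{Bounds for small $\delta$ and large $LF$. The leading vanishing term has order $\sqrt{\chi LF\sigma^2/T}$; for the tracked mean the two terms add after taking square roots. The upper block concerns label poisoning. The lower block concerns Byzantine attacks under Assumption~\ref{a6}.}\label{tab}
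\end{table}

Restarting the algorithm gives a similar gain for Polyak--\L{}ojasiewicz costs.

\begin{corollary}\label{cor:pl}
In the setting of Theorem~\ref{thm:main}, let $\delta\le\delta_0<1/2$. Suppose that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$. For $0<\epsilon\le F/2$, there is an algorithm with $\E f(\hat x)-f^*\le4e_0^2/(3\mu)+3\epsilon$ that uses
\[
T=O\Big(\frac{B+L/\mu}{W}\cdot\frac{\sigma^2}{\mu\epsilon}+\frac L\mu\log\frac F\epsilon\Big)
\]
rounds, with a constant depending only on $\delta_0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\citet{farhadkhani} prove such a bound with the product $(1+B)L/\mu$ in place of the sum $B+L/\mu$, and conjecture that it is tight. Corollary~\ref{cor:pl} disproves this, since the ratio of the two is unbounded when $B$ and $L/\mu$ both grow.

\begin{remark}[\textbf{Limitations}]
The tracked mean uses $R$, $\sigma$ and the heterogeneity bound, and we assume that \eqref{eq:prog} is solved exactly. It costs far more than averaging, and we have not tested it numerically. Under label poisoning, we do not obtain the exact constant when $\delta>1/2$, or when $1/3<\delta<1/2$ and $\delta A>\xi$. We also do not claim that the term $\delta\sigma^2/T$ is necessary under label poisoning. It matters only for $T<\delta^2W\sigma^2/(LF)$.
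\end{remark}

\section{Conclusions}

With at most one third of the workers poisoned, averaging is exactly minimax up to $A=\xi/(1-2\delta)$, and a weighted mean with memory is exactly minimax beyond that point. The same weighted mean shows that Byzantine robustness does not require giving up linear speedup. A natural next step is to obtain these guarantees with an aggregator whose cost is close to that of averaging.

\appendix

\section{Analysis of the Tracked Mean}

We first check that the aggregator is well defined. We then show that a belief with a large variance has a large penalty, whereas the true belief has a small one.

\subsection{Basic Properties}\label{app:basic}

By \eqref{eq:belief}, the forms $\pi[s_w\ell\ell']$ and $\pi[b_w\ell\ell']$, and their sum $\pi[\ell\ell']$, are positive semidefinite on affine functions. So each obeys the Cauchy--Schwarz inequality. Moreover $q_w\in[0,1]$ and $\sum_wq_w=B$. The identity $s_wb_w=s_wb_w^2+b_ws_w^2$ gives $\pi[s_wb_w]\ge0$, whence $\pi[b_w^2]\le q_w$ and $\pi[s_w^2]\le1$. Since $0\le\pi[s_ws_v^2]\le\pi[s_v^2]$, Cauchy--Schwarz bounds every moment by $1$. Thus $\Pi$ is compact and convex.

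Using $M^k\succeq I$, $1\le\kappa_w\le2$ and $0\le\alpha_w(q)\le q_w$, we obtain
\begin{equation}\label{eq:Q}
Q_k\succeq\Lambda(q^k)M^k\Lambda(q^k)\succeq I,\qquad\tr Q_k\le B+4(W+B)\le8W.
\end{equation}

For a fixed test, $H$ and the square root in \eqref{eq:pen} are concave and upper semicontinuous in $\pi$, and the other terms are linear. So $P_k$ is convex and lower semicontinuous. The zero test shows that $P_k\ge0$, and $P_k(\pi^*)$ is finite by \eqref{eq:Pstar} below. As $V_k$ is concave, $J_k$ is concave and attains a finite maximum. All maximizers have the same state, because $\cD$ is strictly convex in its first argument. Hence $S^{k+1}$ and $z^k$ are unique.

A belief has $O(W^3)$ coordinates and a test has $O(W^2D)$. Both range over sets described by linear equations and $O(W)$ linear matrix inequalities, and the expression in \eqref{eq:pen} is concave in the test. So \eqref{eq:prog} is a convex--concave problem of polynomial size.

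\subsection{Uncertain Beliefs Are Penalized}

\begin{lemma}\label{lem:spread}
For arbitrary messages and every $\pi\in\Pi$, we have $J_k(\pi)\le E_1^2/(1-\eta)$.
\end{lemma}

\begin{proof}
We drop the index $k$, and write $(q',M')=S^k$, $(q,M)=S(\pi)$ and $d=\sqrt{\cD(S(\pi),S^k)}$. Let
\[
z=\pi[\bar y],\qquad u=\bar y-z,\qquad r=\sqrt{\pi[\|u\|^2]}=\sqrt{V(\pi)}.
\]
If $r\le e_0$, then $J(\pi)\le r^2\le E_1^2$. Assume from now on that $r>e_0$.

Put $p_w=1-q_w$, $\alpha_w=\alpha_w(q)$ and $\kappa_w=\kappa_w(q)$, and note that $\alpha_w+\kappa_wp_w=1$. Since $\pi[u]=0$, we can define $c_w=\pi[s_wu]=-\pi[b_wu]$. We shall use
\[
\phi_w=\alpha_wu+\kappa_wc_w,\qquad g=2\|u\|^2+2r^2,
\]
for which $\pi[s_w\phi_w]=c_w$ and $\pi[g]=4r^2$.

\emph{Step 1: one worker.} Fix $w$ and omit it from the notation. Let $t=\pi[b\|u\|^2]$. Cauchy--Schwarz gives $\|c\|^2\le p\,\pi[s\|u\|^2]$ and $\|c\|^2\le qt$. Define $a=\|c\|^2/p$, with $a=0$ if $p=0$, and $\omega=\pi[s\|u\|^2]-a\ge0$. Then $r^2=a+\omega+t$ and $pa\le qt$, so
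\begin{equation}\label{eq:one}
a+q\omega\le qr^2.
\end{equation}
In particular $\|c\|^2=pa\le pqr^2\le r^2/4$. Hence $\|\phi\|\le\|u\|+r$ pointwise, and $(\Phi,g)$ is a test. Expanding with $\kappa p=1-\alpha$, and using $\alpha\le q$, gives
\begin{equation}\label{eq:two}
\pi[s\|\phi\|^2]=a+\alpha^2\omega\ \le\ a+\alpha\omega=\pi[s\langle u,\phi\rangle]\ \le\ qr^2.
\end{equation}
We claim that
\begin{equation}\label{eq:three}
2r\sqrt{p\,\pi[s\|\phi\|^2]}\le qr^2+t.
\end{equation}
If $q\le1/2$, then $\alpha=0$, and the left side is $2r\sqrt{pa}\le2r\sqrt{qt}\le qr^2+t$. If $q>1/2$, then $\alpha=q-p$, and \eqref{eq:one} gives
\[
qr^2-pa/q=\alpha r^2+p(r^2-a/q)\ge\alpha r^2+p\omega.
\]
Therefore
\[
(qr^2+t)^2\ge(qr^2+pa/q)^2=(qr^2-pa/q)^2+4par^2\ge4r^2p(\alpha\omega+a),
\]
and \eqref{eq:three} follows from \eqref{eq:two}.

\emph{Step 2: heterogeneity.} We show that
\begin{equation}\label{eq:GH}
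G(\pi,\Phi)-H(\pi,\Phi)\ge(R-B)\,r\,(r-e_0).
\end{equation}
By \eqref{eq:two}, we can write $\sum_w\pi[s_w\langle u,\phi_w\rangle]=\theta Rr^2$ with $0\le\theta\le B/R$. The last condition in \eqref{eq:belief} gives $\sum_w\langle y_w-z,c_w\rangle=\pi[\langle R\bar y-Rz,u\rangle]=Rr^2$. Since $y_w-\bar y=(y_w-z)-u$, it follows that
\[
G(\pi,\Phi)=(1-\theta)Rr^2\ge(R-B)r^2.
\]
Under Assumption~\ref{a3}, sum \eqref{eq:three} over $w$. The right sides add up to $2Br^2$, so $H\le B\xi r=(R-B)e_0r$. This proves \eqref{eq:GH}.

Under Assumption~\ref{a6}, take $\psi=\theta u$. By \eqref{eq:two},
\[
\sum_w\pi[s_w\|\phi_w-\theta u\|^2]\le(\theta-2\theta^2+\theta^2)Rr^2=\theta(1-\theta)Rr^2.
\]
Thus $G-H\ge(1-\theta)Rr\big(r-\zeta\sqrt{\theta/(1-\theta)}\big)$. As $\theta/(1-\theta)\le\rho_\star$ and $r>e_0$, we again get \eqref{eq:GH}.

\emph{Step 3: the noise allowance.} Let $C$ be the matrix with rows $c_w$, so that $\Phi=\alpha(q)u^\top+\Lambda(q)C$. The maps $\alpha$ and $\kappa$ are Lipschitz with constants $2$ and $4$, and $\|q-q'\|\le d$. From $Q\succeq\alpha(q')\alpha(q')^\top$ and $Q\succeq I$ we get
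\[
\|Q^{-1/2}\alpha(q)\|\le1+2d.
\]
Every eigenvalue $\lambda$ of $M'^{-1}M$ satisfies $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda\le d^2$. Hence $M\preceq(1+d)^2M'$. The $j$th column of $C$ is $C_j=-\pi[bu_j]$, so for any $v\in\R^W$,
\[
(v^\top C_j)^2\le\pi[(v^\top b)^2]\,\pi[u_j^2]\le(1+d)^2\,(v^\top M'v)\,\pi[u_j^2].
\]
Taking $v=M'^{-1}C_j$ gives $C_j^\top M'^{-1}C_j\le(1+d)^2\pi[u_j^2]$. Summing over $j$, we get $\|M'^{-1/2}C\|_{\rm F}\le(1+d)r$. By \eqref{eq:Q} and $\|c_w\|\le r/2$,
\[
\|Q^{-1/2}\Lambda(q)C\|_{\rm F}\le\|M'^{-1/2}C\|_{\rm F}+\|(\Lambda(q)-\Lambda(q'))C\|_{\rm F}\le(1+3d)r.
\]
The triangle inequality now yields
\begin{equation}\label{eq:allow}
\sqrt{\pi[\|Q^{-1/2}\Phi\|_{\rm F}^2]}\le(2+5d)r.
\end{equation}

\emph{Step 4: conclusion.} Inserting \eqref{eq:GH} and \eqref{eq:allow} into \eqref{eq:pen} gives
\[
P(\pi)\ge2r(r-e_0)-8\varepsilon(2+5d)r-\eta r^2/2.
\]
Since $40\varepsilon dr\le\eta r^2/2+\beta d^2$, we conclude that
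\[
J(\pi)=r^2-P(\pi)-\beta d^2\le-(1-\eta)r^2+2E_1r\le\frac{E_1^2}{1-\eta}.\qedhere
\]
\end{proof}

\subsection{The True Belief Has a Small Penalty}

\begin{lemma}\label{lem:true}
For every $k$, we have $\E P_k(\pi^*)\le48\varepsilon^2/\eta$.
\end{lemma}

\begin{proof}
Condition on the history before iteration $k$, which fixes $x^k$ and $Q_k$. For $w\in\cR$, write
\[
y_w^k=\nabla f(x^k)+h_w+n_w,\qquad h_w=\nabla f_w(x^k)-\nabla f(x^k).
\]
The $n_w$ are independent and centered, with $\E\|n_w\|^2\le\sigma^2/m$. Set $n_w=0$ for $w\notin\cR$. Let $N$ be the matrix with rows $n_w$, and let $\bar n=\frac1R\sum_wn_w$. Since $\sum_{w\in\cR}h_w=0$, we have $\bar y(s^*)=\nabla f(x^k)+\bar n$.

To deal with heavy tails, define
\[
\Gamma_0=\min\Big\{\sum_w\|n_w-n_w'\|:\ N'\in\R^{W\times D},\ \|Q_k^{1/2}N'\|_{\rm F}\le\nu\Big\},\qquad\Gamma=\Gamma_0+R\|\bar n\|,
\]
where $n_w'$ are the rows of $N'$. Independence and \eqref{eq:Q} give $\E\|Q_k^{1/2}N\|_{\rm F}^2\le(\sigma^2/m)\tr Q_k\le\nu^2/2$. By Markov's inequality, $\Pr(\Gamma_0>0)\le1/2$. Cauchy--Schwarz then gives $(\E\Gamma_0)^2\le\E\Gamma_0^2/2$, that is, $\E\Gamma_0^2\le2\operatorname{Var}\Gamma_0$.

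The Efron--Stein inequality \citep[Theorem 3.1]{blm} states that a square-integrable function $X$ of independent variables satisfies $\operatorname{Var}X\le\frac12\sum_w\E(X-X^{(w)})^2$, where $X^{(w)}$ is obtained by resampling the $w$th variable. As $\Gamma_0$ is $1$-Lipschitz in each $n_w$, we get $\operatorname{Var}\Gamma_0\le R\sigma^2/m$. Also $R^2\E\|\bar n\|^2\le R\sigma^2/m$. Hence
\[
\E\Gamma^2\le(\sqrt2+1)^2R\sigma^2/m\le6W\sigma^2/m=6(R-B)^2\varepsilon^2.
\]

Now take any test, evaluate it at $s^*$, and let $\tau=\sqrt{g(s^*)}\ge\max_w\|\phi_w\|$. We have
\[
G_k(\pi^*,\Phi)=\sum_{w\in\cR}\langle h_w,\phi_w\rangle+\sum_w\langle n_w,\phi_w\rangle-\sum_{w\in\cR}\langle\bar n,\phi_w\rangle.
\]
The first sum is at most $H(\pi^*,\Phi)$ by Cauchy--Schwarz. Under Assumption~\ref{a6}, this uses $\sum_{w\in\cR}h_w=0$ to subtract $\psi$. Splitting $N=N'+(N-N')$ at the minimizer $N'$ bounds the second sum by $\nu\|Q_k^{-1/2}\Phi\|_{\rm F}+\Gamma_0\tau$. The last term is at most $R\|\bar n\|\tau$. Therefore
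\begin{equation}\label{eq:Pstar}
P_k(\pi^*)\le\sup_{\tau\ge0}\Big\{\frac{2\Gamma\tau}{R-B}-\frac{\eta\tau^2}8\Big\}=\frac{8\Gamma^2}{\eta(R-B)^2}.
\end{equation}
This bound does not involve the messages of the corrupted workers. Taking expectations finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove a version with free $K$ and $m$, and then tune them.

\begin{theorem}\label{thm:full}
Under the assumptions of Theorem~\ref{thm:main}, for any $K,m\ge1$, Algorithm~\ref{alg} with the tracked mean and $\gamma=1/L$ satisfies
\[
\E\|\nabla f(\hat x)\|^2\le\frac{2L(f(x^0)-f^*)}K+\bigg(e_0+\frac{\sigma}{(1-2\delta)\sqrt m}\Big(\frac{16}{\sqrt W}+40\sqrt{\frac\delta K}\Big)\bigg)^2.
\]
\end{theorem}

\begin{proof}
Let $S^*=S(\pi^*)$, and let $X_k=\|z^k-\frac1R\sum_{w\in\cR}y_w^k\|^2$. Consider the beliefs $\pi_{k,t}=(1-t)\pi_k+t\pi^*$ for $t\in[0,1]$. Expanding around $z^k$, using the convexity of $P_k$, and applying the three-point identity for Bregman divergences give, respectively,
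\begin{align*}
V_k(\pi_{k,t})&=(1-t)V_k(\pi_k)+t(1-t)X_k,\\
P_k(\pi_{k,t})&\le(1-t)P_k(\pi_k)+tP_k(\pi^*),\\
\frac{\mathrm d}{\mathrm dt}\cD(S(\pi_{k,t}),S^k)\Big|_{t=0}&=\cD(S^*,S^k)-\cD(S^*,S^{k+1})-\cD(S^{k+1},S^k).
\end{align*}
We have $J_k(\pi_{k,t})-J_k(\pi_k)\le0$. Dividing by $t$ and letting $t\downarrow0$ yields
\[
X_k\le J_k(\pi_k)+P_k(\pi^*)+\beta\big(\cD(S^*,S^k)-\cD(S^*,S^{k+1})\big).
\]
The last term telescopes, and $\cD(S^*,S^0)=2B-\log(1+B)\le2B$. By Lemmas \ref{lem:spread} and \ref{lem:true} and the choices in \eqref{eq:param},
\[
\frac1K\sum_{k<K}\E X_k\le\frac{E_1^2}{1-\eta}+\frac{(48+1600B/K)\varepsilon^2}\eta\le\frac{E_1^2}{1-\eta}+\frac{E_2^2}\eta=(E_1+E_2)^2.
\]
Note that $\varepsilon=\sigma/((1-2\delta)\sqrt{mW})$. The average of the regular messages differs from $\nabla f(x^k)$ by $\bar n$, and $\E\|\bar n\|^2\le\sigma^2/(mR)\le\varepsilon^2$. So Minkowski's inequality gives
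\begin{equation}\label{eq:agg}
\Big(\frac1K\sum_{k<K}\E\|z^k-\nabla f(x^k)\|^2\Big)^{1/2}\le e_0+\varepsilon\Big(16+40\sqrt{\frac BK}\Big).
\end{equation}
Smoothness gives $f(x^{k+1})\le f(x^k)-\frac1L\langle\nabla f(x^k),z^k\rangle+\frac1{2L}\|z^k\|^2$, or equivalently
\begin{equation}\label{eq:descent}
\|\nabla f(x^k)\|^2\le2L\big(f(x^k)-f(x^{k+1})\big)+\|z^k-\nabla f(x^k)\|^2.
\end{equation}
Averaging \eqref{eq:descent} over $k$ and applying \eqref{eq:agg} proves the claim.
\end{proof}

The choices in Theorem~\ref{thm:main} satisfy $mK\ge T/2$. Together with $1/W\le\delta$, they give
\[
\frac{2LF}K\le\frac{4LFm}T\le4\Delta_T,\qquad\frac{\sigma^2}{mW}\le\Delta_T+\frac{\delta\sigma^2}T,\qquad\frac{\delta\sigma^2}{mK}\le\frac{2\delta\sigma^2}T.
\]
Theorem~\ref{thm:main} follows by taking square roots in Theorem~\ref{thm:full}, since $2+16+40\sqrt2<75$.\qed

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

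Given the past, $z^k$ has variance at most $\sigma^2/W$ and mean $\nabla f(x^k)+e^k$, where
\[
e^k=\frac1W\sum_{w\notin\cR}\big(\nabla\tilde f_w(x^k)-\nabla f(x^k)\big),\qquad\|e^k\|\le\delta A.
\]
Smoothness and $\gamma\le1/L$ give
\begin{align*}
\E f(x^{k+1})&\le\E\Big[f(x^k)-\gamma\langle\nabla f(x^k),\nabla f(x^k)+e^k\rangle+\frac\gamma2\|\nabla f(x^k)+e^k\|^2\Big]+\frac{L\gamma^2\sigma^2}{2W}\\
&\le\E f(x^k)-\frac\gamma2\E\|\nabla f(x^k)\|^2+\frac\gamma2\delta^2A^2+\frac{L\gamma^2\sigma^2}{2W}.
\end{align*}
Summing over $k$ bounds the learning error by $\delta^2A^2+2F/(\gamma T)+L\gamma\sigma^2/W$. With the stated $\gamma$, the last two terms total at most $2LF/T+2\sqrt{2LF\sigma^2/(WT)}\le3\Delta_T$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By translation we may take $x^0=0$. In parts (a) and (c) we let $D=1$, and a sample with label $l$ has the cost $Lx^2/2+lx$. If the regular labels have mean $r$, then $f'(x)=Lx+r$ and $f(0)-f^*=r^2/(2L)$. So Assumptions \ref{a1} and \ref{a2} hold whenever $r^2\le2LF$.

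\medskip\noindent\textbf{(a)} As in \citet{bucketing} and \citet{peng}, we build two instances with identical replies. All samples of a worker share one label, so there is no noise.

Let $\delta<1/2$ and $r\ge0$. Give $B$ workers the label $Rr/B$, give $B$ others the label $-Rr/B$, and give the rest the label $0$. Declare either of the first two groups to be poisoned. The resulting global gradients are $Lx\pm r$. In both instances, the local gradients lie at the following distances from the global one:
\[
r/\rho_\star\ \text{ ($B$ regular workers)},\qquad r\ \text{ ($R-B$ regular workers)},\qquad r/\delta\ \text{ (poisoned workers)}.
\]
Thus Assumption~\ref{a3} holds if $r\le\min\{\rho_\star\xi,\xi\}$, and Assumption~\ref{a5} holds if $r\le\delta A$. The mean square of the regular distances is $r^2/\rho_\star$, so Assumption~\ref{a6} holds if $r^2\le\rho_\star\zeta^2$.

The output has the same law in both instances, and $\frac12(L\hat x+r)^2+\frac12(L\hat x-r)^2\ge r^2$. Hence one instance has learning error at least $r^2$. Taking the largest $r$ allowed in each class proves the three bounds.

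For $\delta\ge1/2$, give $R$ workers the label $r$, give $R$ others the label $-r$, and give the rest the label $0$. Declare either of the first two groups to be regular. The heterogeneity is zero and the disturbance is $2r$. The same argument applies with $r^2=\min\{A^2/4,2LF\}$.

\medskip\noindent\textbf{(b)} We use two published results. There is a numerical constant $c>0$ such that, for $\epsilon^2\le cLF$, any randomized algorithm has $\E\|\nabla f(\hat x)\|^2\ge\epsilon^2/2$ on some instance satisfying Assumptions \ref{a1} and \ref{a2}, in each of the following cases, where the output counts as a query:
\begin{itemize}
\item it makes at most $cLF/\epsilon^2$ exact gradient queries \citep{carmon};
\item it makes at most $cLF\sigma^2/\epsilon^4$ queries to an unbiased gradient oracle of variance at most $\sigma^2$, the oracle being part of the instance \citep[Theorem 3]{arjevani}.
\end{itemize}
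Give all workers the same cost and oracle, and let all of them follow the protocol. A $T$-round algorithm is simulated by at most $2T$ queries in the first case and $2WT$ in the second. Take $\epsilon^2=cLF/(2T)$ and $\epsilon^2=\min\{cLF,\sqrt{cLF\sigma^2/(2WT)}\}$, respectively, and keep the larger bound.

\medskip\noindent\textbf{(c)} We use the rare-label construction of \citet{farhadkhani}. Let $p=\delta/(2T)$ and $r^2=\min\{p\sigma^2,2LF\}$. Let $Z_{w,t}$ be independent Bernoulli$(p)$ variables, and suppose that worker $w$ replies $Lx+(r/p)Z_{w,t}$ in round $t$. Fix an algorithm with worst-case error $\cE$.

The replies are valid stochastic gradients of $Lx^2/2+rx$, with variance at most $r^2/p\le\sigma^2$. So $\E(L\hat x+r)^2\le\cE$.

Let $\mathcal G$ be the event that at most $B$ workers ever have $Z_{w,t}=1$. Since $WTp=B/2$, Markov's inequality gives $\Pr(\mathcal G)\ge1/2$. For each fixed $Z\in\mathcal G$, the replies also arise from a Byzantine attack on the noiseless cost $Lx^2/2$. So $\E[(L\hat x)^2\mathbf 1_{\mathcal G}]\le\cE$.

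Adding the two bounds gives $2\cE\ge\Pr(\mathcal G)\,r^2/2$. Hence $\cE\ge r^2/8$.\qed

\section{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:pl}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bounds, use the best applicable one among Theorem~\ref{thm:main}, Theorem~\ref{thm:mean} and the output $x^0$. For the lower bounds, use Theorem~\ref{thm:lower}. The term $\xi^2$ in $e_\star^2$ is redundant if $\delta\le1/3$, since then $\rho_\star\le1$, and also if $\delta A\le\xi$. In part (b), we have $\delta\le\min\{\rho_\star,1\}$ and $\rho_\star\le\delta/(1-2\delta_0)$, and the condition $T\ge\delta^2W\sigma^2/(LF)$ implies $\delta\sigma^2/T\le\Delta_T$.

This proves everything except $\cE_\infty^{\rm LP}\le2e_\star^2$, for which it remains to show that $\cE_\infty^{\rm LP}\le2\xi^2$ when $\delta<1/2$. We use the argument behind Jung's theorem. For a set $U$ of $R$ workers, let $\bar y_U$ be its average message and let $\xi_U=\max_{w\in U}\|y_w-\bar y_U\|$. Any two such sets intersect, so $\|\bar y_U-\bar y_{U'}\|\le\xi_U+\xi_{U'}$. For independent and identically distributed random sets $U,U'$, this gives
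\[
\E\|\bar y_U-\E\bar y_U\|^2=\tfrac12\E\|\bar y_U-\bar y_{U'}\|^2\le2\E\xi_U^2.
\]
By the minimax theorem, some $z$ in the convex hull of the messages satisfies $\|z-\bar y_U\|^2\le2\xi_U^2$ for all $U$. Use this $z$ as the aggregate. In the notation of Lemma~\ref{lem:true}, $\xi_{\cR}\le\xi+\|N\|_{\rm F}$, so
\[
\|z-\nabla f(x^k)\|\le\sqrt2(\xi+\|N\|_{\rm F})+\|\bar n\|.
\]
Take $\gamma=1/L$ and $m=K=\lfloor\sqrt T\rfloor$, average \eqref{eq:descent}, and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pl}]
Let
\[
K=\Big\lceil\frac{4L}\mu\Big\rceil,\qquad n=\Big\lceil\log_4\frac F\epsilon\Big\rceil,\qquad\Sigma=\frac{\sigma^2}{(1-2\delta)^2}\Big(\frac{16}{\sqrt W}+40\sqrt{\frac\delta K}\Big)^2.
\]
For $j=1,\dots,n$, run Algorithm~\ref{alg} from the previous output with a fresh tracked mean, $\gamma=1/L$ and batch size $m_j=\lceil2^{j-n}\Sigma/(\mu\epsilon)\rceil$. Let $F_j$ be the expected optimality gap after run $j$, so that $F_0\le F$. Applying Theorem~\ref{thm:full} conditionally on the earlier runs, and then the Polyak--\L{}ojasiewicz inequality, gives
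\[
F_j\le\frac1{2\mu}\Big(\frac{2LF_{j-1}}K+2e_0^2+\frac{2\Sigma}{m_j}\Big)\le\frac{F_{j-1}}4+\frac{e_0^2}\mu+2^{n-j}\epsilon.
\]
Hence $F_n\le4^{-n}F+4e_0^2/(3\mu)+2\epsilon\le4e_0^2/(3\mu)+3\epsilon$. The number of rounds is at most $Kn+2K\Sigma/(\mu\epsilon)$, and $K\Sigma=O(\sigma^2(K+B)/W)$.
\end{proof}

\end{document}
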